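\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\uk}{\underline{k}}
\newcommand{\uH}{\underline{\mathcal H}}
\newcommand{\ux}{\underline{x}}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}

\title{Approximation Limits of hyper-RKHS:\\ a $4/3$ Inequality and its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hyper-reproducing kernel Hilbert space (hyper-RKHS) is an RKHS of kernels whose reproducing kernel has positive definite sections. Regression in such a space can output indefinite kernels, and its learning rates rest on a polynomial approximation assumption. This paper determines how far that assumption can be met when the hyper-kernel is chosen freely, even with knowledge of the target. Structurally, we prove that every element of every hyper-RKHS has $4/3$-summable eigenvalues and that this exponent is optimal. We characterize, up to a logarithmic factor, the kernels that lie in some hyper-RKHS, and find sharp thresholds for H\"older kernels, Sobolev spaces and truncated powers. Statistically, for the Epanechnikov kernel in dimension $d\ge6$, with $m$ points and regularization $m^{-\alpha}$, $\alpha\le1$, the best squared-error rate of ridge regression over all hyper-kernels is $m^{-6/(d+1)}$ up to logarithms. An ordinary RKHS on pairs gives $m^{-1}$.
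\end{abstract}

\noindent\textbf{Keywords:} hyper-RKHS, approximation theory, indefinite kernels, lower bounds

\section{Introduction}

The quality of a kernel method depends on how well its reproducing kernel Hilbert space (RKHS) approximates the target. When the target is itself a kernel, a natural hypothesis space is a hyper-RKHS \cite{OSW}. Its reproducing kernel $\uk$ is defined on pairs of points, and each section $\uk((x,x'),\cdot)$ is required to be a positive definite (PD) kernel.

Liu, Shi, Huang, Yang and Suykens \cite{Liu} study kernel ridge regression (KRR) and support vector regression (SVR) in these spaces. They allow expansion coefficients of both signs, so the learned kernel may be indefinite. Their rates assume that the regularization error satisfies $D(\lambda)\le C_0\lambda^r$, and their rate exponent is at most $r$.

The obvious way to improve such a result is to choose a better space. Among ordinary RKHSs this always works, since a continuous target $k$ lies in the RKHS of $k\otimes k$, where $r=1$. With signed coefficients, one might expect the same freedom among hyper-RKHSs. We therefore ask:

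\begin{center}\emph{Which kernels can be learned in some hyper-RKHS, and at what rate?}\end{center}

The positivity of the sections turns out to be a quantitative restriction that signed coefficients do not remove. Our contributions are as follows.

Structurally, every element of a hyper-RKHS has $4/3$-summable eigenvalues (Theorem~\ref{t:spec}). Up to a logarithmic factor, a kernel lies in some hyper-RKHS exactly when it can be approximated within $\epsilon$ by a difference of PD kernels of size $1/\epsilon$ (Theorem~\ref{t:char}). On $[0,1]^d$ we obtain three sharp thresholds (Theorem~\ref{t:thr}). For instance, the Epanechnikov kernel, a standard indefinite kernel \cite{OMCS}, belongs to a hyper-RKHS in dimension $4$ and to none in dimension $5$.

Statistically, for truncated power kernels we find the supremum of $r$ over all hyper-kernels. We show that it limits the actual error of KRR and SVR, and that one radial hyper-kernel attains it up to logarithms (Theorem~\ref{t:rate}).

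Section~\ref{s:learn} gives the models and a construction of hyper-kernels. Section~\ref{s:main} states the results and Section~\ref{s:proof} proves them. Related work is discussed in Section~\ref{s:disc}.

\section{Learning in hyper-RKHS}\label{s:learn}

\subsection{Hyper-kernels and Regression Models}

Let $X$ be a compact metric space and $\underline X=X\times X$. A \emph{kernel} is a continuous symmetric real function on $\underline X$. We write $k\succeq0$ if $k$ is PD, that is, if all its Gram matrices are positive semidefinite.

\begin{definition}[\cite{OSW,Liu}]
A \emph{pair kernel} is a continuous PD function $\uk$ on $\underline X\times\underline X$ whose sections $\uk_{\ux}=\uk(\ux,\cdot)$ are kernels. It is a \emph{hyper-kernel} if $\uk_{\ux}\succeq0$ for every $\ux\in\underline X$. Its RKHS $\uH$ is then a \emph{hyper-RKHS}.
\end{definition}

Put $\G=\sup_{\ux}\uk(\ux,\ux)^{1/2}$, which we assume positive. Then $|\uk|\le\G^2$ and $\|k\|_\infty\le\G\|k\|_{\uH}$. Given points $x_1,\dots,x_m$ and responses $y_{ij}$, the estimators of \cite{Liu} are
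\begin{equation}\label{est}
k_{z,\lambda}=\arg\min_{k\in\uH}\ \frac1{m^2}\sum_{i,j=1}^m\ell\big(k(x_i,x_j)-y_{ij}\big)+\lambda\|k\|_{\uH}^2,
\end{equation}
with $\ell(t)=t^2$ for KRR and $\ell(t)=(|t|-\varepsilon)_+$ for SVR.

\subsection{Constructing Hyper-kernels}

We use a symmetric version of the factorization norm $\gamma_2$ and of its approximate form (see \cite{LS}):
\[
\gamma(k)=\inf\{\|P\|_\infty: P\text{ a kernel},\ P\pm k\succeq0\},\qquad
\gamma_\epsilon(k)=\inf\{\gamma(g):\|k-g\|_\infty\le\epsilon\}.
\]
The functional $\gamma$ is homogeneous and subadditive. It is finite exactly on differences of PD kernels. Applying $2|K(x,y)|\le K(x,x)+K(y,y)$ to $K=P\pm k$ gives $\|k\|_\infty\le\gamma(k)$.

\begin{lemma}\label{l:build}
\begin{enumerate}
\item[(a)] Let $\uk^0$ be a pair kernel with RKHS $\mathcal H_0$. Suppose that a kernel $P_0\succeq0$ satisfies $\uk^0_{\ux}+P_0\succeq0$ for all $\ux$, and put $P=P_0+\|P_0\|_\infty+1$. Then $\uk^0+P\otimes P$ is a hyper-kernel. Its RKHS is $\mathcal H_0+\mathbb RP$, and $\|k\|_{\uH}\le\|k\|_{\mathcal H_0}$ on $\mathcal H_0$.
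\item[(b)] If $\sum_j\|g_j\|_\infty\gamma(g_j)<\infty$, there is a hyper-RKHS in which $\|\sum_jc_jg_j\|_{\uH}^2\le\sum_jc_j^2$ for all $c\in\ell^2$.
\item[(c)] If $\sum_j(\|k_j\|_\infty\gamma(k_j))^{1/2}<\infty$, then $\sum_jk_j$ lies in a hyper-RKHS.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $P\ge1$ pointwise and $P\succeq P_0\succeq0$. Hence $\uk^0_{\ux}+P(\ux)P\succeq\uk^0_{\ux}+P_0\succeq0$. The rest is Aronszajn's theorem on sums of kernels \cite{Aro}.

(b) Choose $P_j\succeq\pm g_j$ with $\|P_j\|_\infty\le2\gamma(g_j)$. Apply (a) to $\uk^0=\sum_jg_j\otimes g_j$ and $P_0=\sum_j\|g_j\|_\infty P_j$. Both series converge uniformly.

(c) Discard zero terms and put $b_j=(\|k_j\|_\infty\gamma(k_j))^{1/2}$. Apply (b) with $g_j=k_j/\sqrt{b_j}$ and $c_j=\sqrt{b_j}$.
\end{proof}

\section{Limits of Learning in Hyper-RKHS}\label{s:main}

\subsection{Problem Settings and Notations}

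Let $\rho_X$ be a Borel probability measure on $X$. On $X=[0,1]^d$ it is always the uniform measure. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the inner product and the $L^p$ norms of $\rho_X\otimes\rho_X$.

A symmetric $A\in L^2$ defines an integral operator on $L^2(\rho_X)$. Its norm is $\|A\|_{\op}$, and its eigenvalues $\mu_i(A)$ are ordered by decreasing absolute value. The constants $c,C>0$ may change from line to line.

\subsection{Definitions and Assumptions}

For a target kernel $k_\rho$, the regularization error of the squared loss is
\[
D(\lambda)=\min_{k\in\uH}\big\{\|k-k_\rho\|_2^2+\lambda\|k\|_{\uH}^2\big\},
\]
with minimizer $k_\lambda$. The approximation assumption of \cite{Liu} is
\begin{equation}\label{ass}
D(\lambda)\le C_0\lambda^r\quad\text{for all }\lambda>0,\qquad\text{where }0<r\le1 .
\end{equation}
Both main theorems there take $\lambda=m^{-\alpha}$ with $0<\alpha\le1$ and have a power index $\Theta\le\alpha r$.\footnote{The KRR theorem of \cite{Liu} is printed with $m^{\epsilon-\Theta}$ as a bound on the $L^2$ norm. The error decomposition there controls the excess risk, which is the squared norm, and we read the theorem in that way.}

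In our statistical statements the $x_i$ are i.i.d.\ from $\rho_X$, and
\[
y_{ij}=k_\rho(x_i,x_j)+\eta_{ij}
\]
with independent $N(0,\sigma^2)$ noise, $\sigma>0$. For SVR, \cite{Liu} imposes \eqref{ass} on the regularization error $D_{\rm abs}$ of the absolute loss. It is obtained from $D$ by replacing $\|k-k_\rho\|_2^2$ with $\int\Psi(k-k_\rho)$, where $\Psi(t)=\E|t-\eta|-\E|\eta|$. Both this $\Psi$ and $\Psi(t)=t^2$ satisfy
\begin{equation}\label{psi}
c\min\{t^2,|t|\}\le\Psi(t)\le Ct^2 .
\end{equation}

\subsection{Main Results}

\begin{theorem}\label{t:spec}
Statements (a) and (b) hold for every $X$, every $\rho_X$ and every hyper-RKHS.
\begin{enumerate}
\item[(a)] Every $k\in\uH$ satisfies
\[
\Big(\sum_i|\mu_i(k)|^{4/3}\Big)^{3/4}\le2\,\G\,\|k\|_{\uH}.
\]
\item[(b)] For every target and every integer $n\ge\G^4/\lambda^2$, we have $D(\lambda)\ge\frac14\sum_{i>n}\mu_i(k_\rho)^2$. Hence \eqref{ass} forces $|\mu_n(k_\rho)|=O(n^{-1/2-r/4})$.
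\item[(c)] On $[0,1]^d$ these exponents are optimal. One hyper-RKHS contains a kernel whose eigenvalues lie in no $\ell^p$ with $p<4/3$. In the same space, for each $0<r<1$, some target with $|\mu_n|\asymp n^{-1/2-r/4}$ has $D(\lambda)=O(\lambda^r\log^2(1/\lambda))$ as $\lambda\to0$.
\item[(d)] On $[0,1]^d$ there is a continuous translation invariant target for which \eqref{ass} fails for every $r>0$ in every hyper-RKHS.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} Continuous kernels have eigenvalues in $\ell^2$, and differences of PD kernels have eigenvalues in $\ell^1$. The space $\ell^{4/3}$ is the midpoint of the interpolation scale between them. The next result gives this midpoint description without reference to a measure.

\begin{theorem}\label{t:char}
If $k$ lies in a hyper-RKHS, then
\[
\int_0^\infty\gamma_\epsilon(k)\,d\epsilon\le2\,\G^2\|k\|_{\uH}^2 .
\]
Conversely, if $\int_0^1\sqrt{\gamma_\epsilon(k)/\epsilon}\,d\epsilon<\infty$, then $k$ lies in some hyper-RKHS.
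\end{theorem}

\noindent\textbf{Remark:} If $\gamma_\epsilon(k)\asymp\epsilon^{-1}\log^{-b}(1/\epsilon)$, membership holds for $b>2$ and fails for $b\le1$. The theorem does not decide the range $1<b\le2$.

\medskip
Let $H^\tau_{\rm sym}$ denote the symmetric functions in the Sobolev space $H^\tau([0,1]^{2d})$. This is an RKHS when $\tau>d$. For $\nu>0$, define the truncated power kernel
\[
k^{(\nu)}(x,y)=(1-|x-y|^2)_+^{\nu}.
\]
The case $\nu=1$ is the Epanechnikov kernel.

\begin{theorem}\label{t:thr}
Let $X=[0,1]^d$.
\begin{enumerate}
\item[(a)] Every kernel of H\"older class $C^\beta$ with $\beta>d/4$ lies in some hyper-RKHS. There is a kernel that belongs to $C^\beta$ for all $\beta<d/4$ and lies in none.
\item[(b)] For $\tau>d$, the set $H^\tau_{\rm sym}$ is a hyper-RKHS under some norm if and only if $\tau>3d/2$.
\item[(c)] For $d\ge2$, the kernel $k^{(\nu)}$ lies in some hyper-RKHS if and only if $\nu>(d-1)/4$.
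\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} The thresholds in (a) and (c) are half of the classical thresholds $d/2$ and $(d-1)/2$ for absolute convergence of Fourier expansions.

\begin{theorem}\label{t:rate}
Let $X=[0,1]^d$ and $k_\rho=k^{(\nu)}$ with $0<\nu<(d-1)/4$. Put
\[
r_*=\frac{4\nu+2}{d+1}<1 .
\]
In the statements on estimators, let $\lambda=m^{-\alpha}$ with $0<\alpha\le1$ and $m\ge2$.
\begin{enumerate}
\item[(a)] There is $c=c(d,\nu,\sigma)>0$ such that every hyper-RKHS satisfies
\[
\min\{D(\lambda),D_{\rm abs}(\lambda)\}\ge c\,(\lambda/\G^2)^{r_*}\qquad(0<\lambda\le\G^2).
\]
\item[(b)] In every hyper-RKHS, both KRR and SVR, with any $\varepsilon=\varepsilon(m)\ge0$, satisfy
\[
\limsup_{m\to\infty}\ m^{\alpha r_*}\,\E\|k_{z,\lambda}-k_\rho\|_2^2>0 .
\]
\item[(c)] There is a hyper-RKHS of radial kernels, depending only on $d$, in which $D$ and $D_{\rm abs}$ are $O(\lambda^{r_*}\log^2(1/\lambda))$ as $\lambda\to0$. In this space KRR satisfies
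\[
\E\|k_{z,\lambda}-k_\rho\|_2^2\le Cm^{-\alpha r_*}\log^2m .
\]
\item[(d)] There is a pair kernel with radial sections for which KRR satisfies $\E\|k_{z,\lambda}-k_\rho\|_2^2\le Cm^{-\alpha}$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark:} By (a), no choice of hyper-kernel lets the theorems of \cite{Liu} deliver $\Theta>r_*$ for this target. By (d), the loss is caused by the positivity of the sections.

Part (a) also gives a bound for every $\lambda$ and every sample. For $k\in\uH$ and $R=\G\|k\|_{\uH}$, it says that $\|k-k_\rho\|_2^2\ge cu^{r_*}-uR^2$ for all $0<u\le1$. Taking $u^{1-r_*}=\min\{c/2,1\}/(1+R^2)$ yields
\begin{equation}\label{det}
\|k-k_\rho\|_2^2\ge c'\,(1+R^2)^{-r_*/(1-r_*)} .
\end{equation}
A minimizer of \eqref{est} over any linear subspace has $\lambda\|k\|_{\uH}^2\le m^{-2}\sum\ell(y_{ij})$. So \eqref{det} also covers Nystr\"om approximation and hyper-kernels selected from the data.

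\section{Framework of Proofs}\label{s:proof}

For $A\in L^2$ put $TA=\int A(\ux)\,\uk_{\ux}\,d(\rho_X\otimes\rho_X)(\ux)\in\uH$. Then $\langle TA,k\rangle_{\uH}=\langle A,k\rangle$. The form
\[
Q(A,B)=\langle A,TB\rangle=\langle TA,TB\rangle_{\uH}
\]
is symmetric, and
\begin{equation}\label{cs}
|\langle k,A\rangle|\le\|k\|_{\uH}\,Q(A,A)^{1/2}.
\end{equation}
The following lemma expresses the positivity of the sections in terms of $T$.

\begin{lemma}\label{l:pos}
Let $\uk$ be a hyper-kernel and let $(\phi_i)$ be orthonormal in $L^2(\rho_X)$. The functions $w_i=T(\phi_i\otimes\phi_i)$ satisfy $w_i\ge0$ and $\sum_iw_i\le\G^2$ pointwise. Consequently, for $A,B\in L^2$ with $B$ symmetric,
\begin{equation}\label{key}
|Q(A,B)|\le\G^2\|A\|_1\|B\|_{\op},\qquad\sum_i|\mu_i(TA)|\le\G^2\|A\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
By Mercer's theorem, the integral operator of $\uk_{\ux}$ is positive, with trace $\int\uk_{\ux}(u,u)\,d\rho_X(u)\le\G^2$. The numbers $w_i(\ux)$ are its diagonal entries in the system $(\phi_i)$. This proves the first claim.

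Taking the eigenfunctions of $B$ as $(\phi_i)$ gives $|TB|\le\G^2\|B\|_{\op}$ pointwise. Taking those of $TA$ gives $\mu_i(TA)=\langle A,w_i\rangle$. These two facts imply \eqref{key}.
\end{proof}

\subsection{The Spectral Bounds}

\begin{proof}[Proof of Theorem~\ref{t:spec}]
(a) Let $(\phi_i)$ be the eigenfunctions of $k$. For a finitely supported real sequence $a$, put $A=\sum_ia_i\phi_i\otimes\phi_i$. For $l\in\mathbb Z$, define $I_l=\{i:2^{-l-1}<|a_i|\le2^{-l}\}$ and
\[
B_l=\sum_{i\in I_l}a_i\phi_i\otimes\phi_i,\qquad W_l=\sum_{i\in I_l}w_i,\qquad F_l=B_l+2\sum_{j<l}B_j .
\]
Lemma~\ref{l:pos} gives $|TB_l|\le2^{-l}W_l$ and $\sum_lW_l\le\G^2$. Since $Q$ is symmetric,
\[
Q(A,A)=\sum_l\langle F_l,TB_l\rangle
\le\G^2\Big\|\sup_l2^{-l}|F_l|\Big\|_1
\le\G^2\Big(\sum_l4^{-l}\|F_l\|_2^2\Big)^{1/2}.
\]
The $B_j$ are orthogonal in $L^2$, and $4^{-j}\le4a_i^2$ for $i\in I_j$. Therefore
\[
\sum_l4^{-l}\|F_l\|_2^2=\frac73\sum_j4^{-j}\|B_j\|_2^2\le\frac{28}3\sum_ia_i^4 .
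\]
Thus $Q(A,A)\le4\G^2\|a\|_{\ell^4}^2$. By \eqref{cs}, $|\sum_ia_i\mu_i(k)|\le2\G\|k\|_{\uH}\|a\|_{\ell^4}$. The duality between $\ell^4$ and $\ell^{4/3}$ proves (a).

(b) Put $e=k_\rho-k_\lambda$. The optimality condition is $Te=\lambda k_\lambda$, so \eqref{key} gives $\sum_i|\mu_i(k_\lambda)|\le\G^2\|e\|_2/\lambda$.

Let $t_n(k)=(\sum_{i>n}\mu_i(k)^2)^{1/2}$. This is the $L^2$ distance from $k$ to the operators of rank at most $n$, and $t_n(k)\le n^{-1/2}\sum_i|\mu_i(k)|$. Hence
\[
t_n(k_\rho)\le\|e\|_2+t_n(k_\lambda)\le2\|e\|_2\le2D(\lambda)^{1/2}.
\]
Under \eqref{ass}, take $\lambda=\G^2n^{-1/2}$ and use $n\,\mu_{2n}(k_\rho)^2\le t_n(k_\rho)^2$.

(c) The Rudin--Shapiro construction \cite{Rudin} gives signs $s_l$ such that $|\sum_{2^j\le l<2^{j+1}}s_le^{ilt}|\le2^{(j+1)/2}$ for all $t$ and $j$. For $j\ge1$ put
\[
R_j(x,y)=\prod_{i=1}^d\ \sum_{2^j\le l<2^{j+1}}2s_l\cos\big(2\pi l(x_i-y_i)\big).
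\]
The operator $R_j$ has $2^{(j+1)d}$ nonzero eigenvalues, all equal to $\pm1$. Different $R_j$ have orthogonal ranges, and $\|R_j\|_\infty\le C2^{jd/2}$. Replacing all signs by $+1$ gives a dominating kernel, so $\gamma(R_j)\le2^{(j+1)d}$.

Lemma~\ref{l:build}(b) therefore applies to $g_j=j^{-1}2^{-3jd/4}R_j$. The resulting hyper-RKHS contains $\sum_jj^{-1}g_j$, whose eigenvalues lie in no $\ell^p$ with $p<4/3$.

Next take $k_\rho=\sum_j2^{-jd(1/2+r/4)}R_j$. Its $J$-th partial sum has squared error $O(2^{-Jdr/2})$ and squared norm $O(J^22^{Jd(1-r)/2})$. Choosing $2^{-Jd/2}\asymp\lambda$ gives the bound on $D$.

(d) The series $k_\rho=\sum_jj^{-2}2^{-jd/2}R_j$ converges uniformly, and $t_n(k_\rho)^2\ge c(\log n)^{-3}$ for $n\ge2$. Apply (b).
\end{proof}

\subsection{The Membership Criterion}

\begin{proof}[Proof of Theorem~\ref{t:char}]
By scaling, assume $\G=\|k\|_{\uH}=1$. Then $\gamma_\epsilon(k)=0$ for $\epsilon\ge1$. We use the update from the perceptron convergence proof \cite{Nov}.

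Start with $g=0$. In stage $j=1,2,\dots$, as long as some $\ux$ has $|(k-g)(\ux)|>2^{-j}$, add $2^{-j}\operatorname{sign}((k-g)(\ux))\,\uk_{\ux}$ to $g$. Each update lowers $\|k-g\|_{\uH}^2$ by at least $2\cdot4^{-j}-4^{-j}=4^{-j}$. So the numbers $n_j$ of updates satisfy $\sum_jn_j4^{-j}\le1$.

The sections are PD, so $\gamma(\uk_{\ux})\le1$. Hence $\gamma_{2^{-J}}(k)\le\sum_{j\le J}n_j2^{-j}$, and
\[
\int_0^1\gamma_\epsilon(k)\,d\epsilon\le\sum_{J\ge1}2^{-J}\gamma_{2^{-J}}(k)\le2\sum_jn_j4^{-j}\le2 .
\]

For the converse, choose kernels $f_j$, $j\ge0$, with $\|k-f_j\|_\infty\le2^{-j}$ and $\gamma(f_j)\le\gamma_{2^{-j}}(k)+1$. Put $k_0=f_0$ and $k_j=f_j-f_{j-1}$. For $j\ge1$,
\[
\|k_j\|_\infty\gamma(k_j)\le6\cdot2^{-j}\big(\gamma_{2^{-j}}(k)+1\big).
\]
Since $\gamma_\epsilon$ is monotone in $\epsilon$, the integral condition makes the square roots of these numbers summable. Apply Lemma~\ref{l:build}(c).
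\end{proof}

\subsection{H\"older and Sobolev Thresholds}

\begin{proof}[Proof of Theorem~\ref{t:thr}(a)]
Let $\beta>d/4$. Extend $k$ to a symmetric $C^\beta$ function of period $2$ in each variable. By Jackson's theorem, $k=\sum_jk_j$, where $k_j$ is a symmetric trigonometric polynomial of degree at most $2^j$ in each variable and $\|k_j\|_\infty\le C2^{-j\beta}$.

Work on the torus with normalized measure. Let $\Pi$ be the kernel of the projection onto the trigonometric polynomials of that degree in $d$ variables. Then $\Pi(x,x)=n=(2^{j+1}+1)^d$. Write $\circ$ for composition of integral operators, and put $P=(k_j\circ k_j+t^2\Pi)/(2t)$ for $t>0$. We have
\[
P\pm k_j=\frac1{2t}(k_j\pm t\Pi)\circ(k_j\pm t\Pi)\succeq0,\qquad
\|P\|_\infty\le\frac{\|k_j\|_\infty^2+t^2n}{2t}.
\]
Optimizing $t$ gives $\gamma(k_j)\le\sqrt n\,\|k_j\|_\infty$. Thus $(\|k_j\|_\infty\gamma(k_j))^{1/2}\le C2^{j(d/4-\beta)}$, and Lemma~\ref{l:build}(c) applies.

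For the second claim take $k=\sum_j2^{-3jd/4}R_j$. By Bernstein's inequality, its $j$-th term has $C^\beta$ norm $O(2^{j(\beta-d/4)})$. So $k\in C^\beta$ for all $\beta<d/4$. But $\sum_i|\mu_i(k)|^{4/3}=\sum_j2^d=\infty$, and Theorem~\ref{t:spec}(a) excludes $k$ from every hyper-RKHS.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thr}(b)]
Write $[a]=(1+|a|^2)^{1/2}$ for $a\in\mathbb Z^d$.

\emph{Sufficiency.} With an equivalent norm, $H^\tau_{\rm sym}$ has the reproducing kernel $\uk^0$ obtained by symmetrizing
\[
\sum_{a,b\in\mathbb Z^d}(1+|a|^2+|b|^2)^{-\tau}e^{i\pi a\cdot(u-x)}e^{i\pi b\cdot(v-y)}
\]
in $(x,y)$ and restricting it to the cube. Since $\tau>3d/2$, we can choose $\kappa$ with $\tau+d/2<\kappa<2\tau-d$.

Let $\zeta$ be a finitely supported real measure and put $\zeta_a=\int e^{i\pi a\cdot u}d\zeta(u)$. Using $1+|a|^2+|b|^2\ge[a][b]$ and Cauchy--Schwarz, we get
\[
\Big|\iint\uk^0_{\ux}\,d\zeta\,d\zeta\Big|\le\Big(\sum_a[a]^{-\tau}|\zeta_a|\Big)^2\le C_1\sum_a[a]^{-\kappa}|\zeta_a|^2,
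\]
where $C_1=\sum_a[a]^{\kappa-2\tau}<\infty$. So Lemma~\ref{l:build}(a) applies with $P_0(u,v)=C_1\sum_a[a]^{-\kappa}e^{i\pi a\cdot(u-v)}$. Since $\kappa>\tau+d/2$, the kernel $P$ belongs to $H^\tau_{\rm sym}$. The new space is therefore the same set.

\emph{Necessity.} Suppose that $\uH=H^\tau_{\rm sym}$ is a hyper-RKHS. The two norms are equivalent by the closed graph theorem.

Fix a real $\psi\in C_c^\infty((0,1)^d)$ of unit $L^2$ norm that is orthogonal to all polynomials of degree at most $\lfloor\tau\rfloor$. For $N$ divisible by $4$, divide $[1/4,3/4]^d$ into $(N/2)^d$ cubes $U_a$ of side $1/N$. Let $\psi_a$ be the $L^2$-normalized copy of $\psi$ on $U_a$, so that $|\psi_a|\le CN^{d/2}1_{U_a}$. Put
\[
E_{ab}=\psi_a\otimes\psi_b,\qquad w_a=TE_{aa}\ge0,\qquad v_a(x)=\int_Xw_a(x,y)\,dy .
\]
The kernel $E_{ab}+E_{ba}$ has norm $O(N^\tau)$. Using it in \eqref{cs} gives $Q(E_{ab},E_{ab})\ge cN^{-2\tau}$. Positivity of the sections gives $|TE_{ab}|\le(w_a+w_b)/2$. Summing over $a,b$ and using the symmetry of each $w_b$, we obtain
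\begin{equation}\label{sob1}
cN^{2d-2\tau}\le\sum_{a,b}\langle|E_{ab}|,w_a\rangle\le CN^d\sum_a\int_{U_a}v_a\le C\sum_a\sup_{U_a}v_a .
\end{equation}

We now bound the right side. Take $\chi\in C_c^\infty((0,1)^d)$ equal to $1$ on $[1/4,3/4]^d$. The functions $e_q(x)=\cos(2\pi q\cdot x)+\sin(2\pi q\cdot x)$, $q\in\mathbb Z^d$, form an orthonormal basis of $L^2(X)$. Put $f_q=T((\chi e_q)\otimes1)$.

The map $k\mapsto\chi\int k(\cdot,y)\,dy$ is bounded from $\uH$ to the periodic space $H^\tau$. Hence $\|f_q\|_{\uH}\le C[q]^{-\tau}$. The $q$-th coefficient of $\chi v_a$ is $\langle E_{aa},f_q\rangle$, so
\begin{equation}\label{sob2}
\sum_a\sup_{U_a}v_a\le\sqrt2\sum_q\sum_a|\langle E_{aa},f_q\rangle|\le CN^{d/2-\tau}\sum_qb_N(f_q),
\end{equation}
where $b_N(f)=N^\tau(\sum_a\langle E_{aa},f\rangle^2)^{1/2}$.

The $E_{aa}$ are orthonormal, and they are orthogonal to the piecewise polynomials of degree $\lfloor\tau\rfloor$ on the grid of mesh $1/N$. The $L^2$ distance from $f$ to these piecewise polynomials is at most $CN^{-\tau}\|f\|_{H^\tau}$ by the Bramble--Hilbert lemma, and it is $o(N^{-\tau})$ for smooth $f$. Thus $b_N(f)\le C\|f\|_{H^\tau}$, and by density $b_N(f)\to0$ for each $f\in H^\tau$.

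Since $\tau>d$, we have $\sum_q[q]^{-\tau}<\infty$. Dominated convergence gives $\sum_qb_N(f_q)\to0$. Now \eqref{sob1} and \eqref{sob2} imply $N^{3d/2-\tau}\to0$, that is, $\tau>3d/2$.
\end{proof}

\subsection{Truncated Powers}

In this subsection $X=[0,1]^d$ with $d\ge2$. We need two Fourier estimates, which are proved in the appendix.

\begin{proposition}\label{p:test}
For every $\nu>0$ there are $N_0\ge2$ and kernels $A_N$, defined for all real $N\ge N_0$, such that
\[
\|A_N\|_\infty\le C,\qquad\|A_N\|_1\le CN^{-1},\qquad\|A_N\|_{\op}\le CN^{-(d+1)/2},\qquad\langle k^{(\nu)},A_N\rangle\ge cN^{-1-\nu}.
\]
\end{proposition}

\begin{proposition}\label{p:wave}
Let $g_l(x,y)=\cos(\pi l|x-y|/\sqrt d)$ for $l\ge0$. There are radial kernels $P_l\succeq\pm g_l$ with
\[
\|P_l\|_\infty\le C(l+2)^{(d-1)/2}\log^{1/2}(l+2).
\]
\end{proposition}

Put $u_l=(l+2)^{-(d+1)/2}\log^{-2}(l+2)$. Then $\sum_lu_l\|P_l\|_\infty<\infty$. Apply Lemma~\ref{l:build}(a) to the pair kernel $\sum_lu_lg_l\otimes g_l$, with dominating kernel $\sum_lu_lP_l$. This gives a hyper-RKHS $\uH_{\rm rad}$ of radial kernels.

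We have $\int_{-1}^1(1-t^2)^\nu\cos(\omega t)\,dt=C_\nu\,\omega^{-\nu-1/2}J_{\nu+1/2}(\omega)=O(\omega^{-1-\nu})$. So the cosine expansion on $[0,\sqrt d]$ gives $k^{(\nu)}=\sum_lc_lg_l$ with $|c_l|\le C(l+2)^{-1-\nu}$. Since $|x-y|$ has a bounded density, the partial sums $S_N=\sum_{l\le N}c_lg_l$ satisfy
\begin{equation}\label{trunc}
\|k^{(\nu)}-S_N\|_2^2\le CN^{-1-2\nu},\qquad
\|S_N\|_{\uH_{\rm rad}}^2\le\sum_{l\le N}\frac{c_l^2}{u_l}\le C\sum_{l\le N}(l+2)^{\frac{d-3}2-2\nu}\log^2(l+2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:thr}(c)]
If $\nu>(d-1)/4$, the last series in \eqref{trunc} converges, so $k^{(\nu)}\in\uH_{\rm rad}$.

Let $\nu\le(d-1)/4$ and suppose that $k^{(\nu)}$ lies in a hyper-RKHS. Put $N_j=2^jN_0$ and $B_j=N_j^{(d+3)/4}A_{N_j}$. Proposition~\ref{p:test} gives $\langle k^{(\nu)},B_j\rangle\ge c$. Together with \eqref{key}, it also gives
\[
|Q(B_i,B_j)|\le\G^2\|B_i\|_1\|B_j\|_{\op}\le C\G^2\,2^{-(j-i)(d-1)/4}\qquad(i\le j).
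\]
Hence $B=B_1+\dots+B_J$ has $Q(B,B)\le C\G^2J$. By \eqref{cs}, $cJ\le C\G\|k^{(\nu)}\|_{\uH}\sqrt J$ for all $J$. This is impossible.
\end{proof}

\subsection{Deriving the Convergence Rates}

The next proposition transfers bounds on $D$ to the estimators. Its proof is in the appendix.

\begin{proposition}\label{p:sample}
Let $\uk$ be any pair kernel, $m\ge2$ and $1/m\le\lambda\le1$. Both KRR and SVR satisfy
\[
\lambda\,\E\|k_{z,\lambda}\|_{\uH}^2\le C(D(\lambda)+\lambda).
\]
KRR also satisfies $\E\|k_{z,\lambda}-k_\rho\|_2^2\le C(D(\lambda)+\lambda)$. Here $C$ depends only on $\G$, $\sigma$ and $\|k_\rho\|_\infty$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
(a) Let $\Psi$ be either function in \eqref{psi}. For all sufficiently small $|a|$ and all $t$, we have $|at|\le\Psi(t)+Ca^2$. Put
\[
N=N_0(\G^2/\lambda)^{2/(d+1)},\qquad A=\theta N^{-\nu}A_N,
\]
where $\theta>0$ is a small constant. For every $k\in\uH$, \eqref{cs} gives
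\[
\langle k_\rho,A\rangle=\langle k_\rho-k,A\rangle+\langle k,A\rangle
\le\int\Psi(k-k_\rho)+C\|A\|_2^2+\lambda\|k\|_{\uH}^2+\frac{Q(A,A)}{4\lambda}.
\]
By Proposition~\ref{p:test}, the left side is at least $c\theta N^{-1-2\nu}$. By the same proposition and \eqref{key}, both $\|A\|_2^2$ and $Q(A,A)/\lambda$ are at most $C\theta^2N^{-1-2\nu}$. For small $\theta=\theta(d,\nu,\sigma)$ we conclude that
\[
\int\Psi(k-k_\rho)+\lambda\|k\|_{\uH}^2\ge cN^{-1-2\nu}=c'(\lambda/\G^2)^{r_*}.
\]

(b) By (a), $\lambda=O(D(\lambda))$ as $\lambda\to0$. So Proposition~\ref{p:sample} gives $\lambda\E\|k_{z,\lambda}\|_{\uH}^2\le C_1D(\lambda)$ for large $m$. For any $t>0$, the definition of $D(t\lambda)$ then yields
\[
\E\|k_{z,\lambda}-k_\rho\|_2^2\ge D(t\lambda)-C_1tD(\lambda).
\]
Since $r_*<1$, we can choose an integer $b\ge2$ such that $t=b^{-\alpha}$ satisfies $2C_1t<t^{r_*}$. Take $m=b^j$, so that $\lambda=t^j$.

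If $D(t^{j+1})<2C_1tD(t^j)$ held for all large $j$, we would have $D(t^j)=o(t^{jr_*})$, contrary to (a). Hence, for infinitely many $j$, the expected squared error is at least $D(t^{j+1})/2\ge cm^{-\alpha r_*}$.

(c) Take $N=\lceil\lambda^{-2/(d+1)}\rceil$ in \eqref{trunc}. This gives $D(\lambda)=O(\lambda^{r_*}\log^2(1/\lambda))$ in $\uH_{\rm rad}$. By \eqref{psi}, $D_{\rm abs}\le CD$. Proposition~\ref{p:sample} gives the bound for KRR.

(d) The RKHS of the pair kernel $\sum_l(l+2)^{-1-\nu}g_l\otimes g_l$ contains $k^{(\nu)}$, because $\sum_lc_l^2(l+2)^{1+\nu}<\infty$. Thus $D(\lambda)\le C\lambda$, and Proposition~\ref{p:sample} applies.
\end{proof}

\section{Discussion}\label{s:disc}

Hyper-RKHSs were introduced by Ong, Smola and Williamson \cite{OSW}, and further hyper-kernels were constructed by Kondor and Jebara \cite{KJ}. Positivity of the sections ensures that nonnegative expansions are PD. Liu et al.\ \cite{Liu} drop the sign constraint and retain this axiom. Theorem~\ref{t:rate} measures the cost of retaining it. When an indefinite output is acceptable, an ordinary pair kernel avoids that cost.

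The closest negative results concern either one fixed RKHS or a whole function space. Smale and Zhou \cite{SZ} relate the approximation error of a fixed RKHS to interpolation spaces. Steinwart \cite{Ste} shows that no RKHS contains all continuous functions on an uncountable compact metric space. Sch\"olpple and Steinwart \cite{SS} study which function spaces embed in an RKHS. Results that hold for general RKHSs cannot exclude a single continuous function from all of them. Our theorems exclude explicit individual kernels from all hyper-RKHSs. We know of no earlier restriction of this kind.

Minimax lower bounds for pairwise data are given by Koltchinskii and Rangel \cite{KR} and by Graham, Niu and Powell \cite{GNP}. They concern all estimators over a class of targets. Theorem~\ref{t:rate} instead concerns one target and all hyper-kernels, and it is not a minimax bound.

Two limits of its scope should be noted. First, part (b) uses the range $\lambda\ge1/m$ of \cite{Liu}. A much smaller $\lambda$ may give a better rate, subject to \eqref{det}. Second, part (b) concerns the minimizers \eqref{est}, whereas \cite{Liu} clips them to a bounded interval. For the clipped estimators, part (a) caps the exponent that the theorems of \cite{Liu} can give, but we have not proved a lower bound on their error.

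\section{Conclusion}

The kernels that lie in hyper-RKHSs sit halfway between continuous kernels and differences of PD kernels. This is expressed by the optimal exponent $4/3$ and by the thresholds $d/4$ and $(d-1)/4$. For truncated powers it yields the optimal approximation exponent $(4\nu+2)/(d+1)$, which no choice of hyper-kernel improves.

\appendix
\section{Proofs}

We use the convention $\hat h(\xi)=\int h(z)e^{-i\xi\cdot z}dz$.

\subsection{Proof of Proposition~\ref{p:test}}

The function $t_+^\nu$ is not a polynomial on $(-1,1)$. So there is $\varphi\in C_c^\infty((-1,1))$ such that $\psi=\varphi^{(d)}$ satisfies $\int t_+^\nu\psi(t)\,dt=1$. For $N\ge2$ put
\[
a_N(z)=\psi\big(N(1-|z|^2)\big),\qquad A_N(x,y)=a_N(x-y).
\]
The function $a_N$ is bounded and supported in a shell of volume $O(1/N)$. This gives the first two estimates.

The density of $|x-y|^2$ is
\[
p(u)=\tfrac12u^{d/2-1}\int_{S^{d-1}}\prod_i(1-\sqrt u\,|\theta_i|)_+\,d\theta .
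\]
For $d\ge2$ it is continuous and positive at $u=1$. Therefore
\[
\langle k^{(\nu)},A_N\rangle=N^{-1-\nu}\int t_+^\nu\psi(t)\,p(1-t/N)\,dt=N^{-1-\nu}\big(p(1)+o(1)\big).
\]

Finally, $A_N$ is a compression of convolution with $a_N$, so $\|A_N\|_{\op}\le\|\hat a_N\|_\infty$. In polar coordinates,
\[
\hat a_N(\xi)=\int\psi(N(1-u))\,V_\xi(u)\,du,\qquad
V_\xi(u)=\tfrac12u^{d/2-1}\int_{S^{d-1}}e^{-i\sqrt u\,\xi\cdot\theta}d\theta .
\]
The Fourier transform of a smooth density on the sphere is $O((1+|\xi|)^{-(d-1)/2})$ \cite[Ch.~VIII]{Stein}. Hence $|V_\xi^{(l)}(u)|\le C_l(1+|\xi|)^{l-(d-1)/2}$ for $u\in[1/2,3/2]$.

For $|\xi|\ge N$, use this bound with $l=0$. For $|\xi|<N$, integrate by parts $d$ times and use it with $l=d$. In both cases $|\hat a_N(\xi)|\le CN^{-(d+1)/2}$. \qed

\subsection{Proof of Proposition~\ref{p:wave}}

This is a weak form of the classical $L^1$ estimate for the wave kernel (cf.\ \cite{Miy}). We include a direct proof.

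Fix a real radial $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $[-1,1]^d$. Put $\omega=\pi l/\sqrt d$ and $h(z)=\chi(z)\cos(\omega|z|)$. The radial kernel
\[
P_l(x,y)=(2\pi)^{-d}\int|\hat h(\xi)|e^{i\xi\cdot(x-y)}d\xi
\]
satisfies $P_l\succeq\pm g_l$ and $\|P_l\|_\infty\le\|\hat h\|_1<\infty$. It remains to bound $\|\hat h\|_1$ for $\omega\ge2$.

The function $\cos|z|$ is smooth with bounded derivatives. The function $S(z)=\sin|z|/|z|$ is smooth, and it and all its derivatives are $O((1+|z|)^{-1})$. Moreover,
\[
(\Delta+\omega^2)\cos(\omega|z|)=-(d-1)\omega^2S(\omega z).
\]
So the derivatives of order $j$ of $h$ have $L^2$ norm $O(\omega^j)$. Those of $(\Delta+\omega^2)h$ are bounded by $C\omega^{j+1}/(\omega^{-1}+|z|)$ on the support of $\chi$. Since $d\ge2$, they have $L^2$ norm $O(\omega^{j+1}\sqrt{\log\omega})$.

Put $W(\xi)=\big(1+\big||\xi|-\omega\big|\big)(1+|\xi|/\omega)^d$. Since $\big||\xi|^2-\omega^2\big|\ge\omega\big||\xi|-\omega\big|$, Plancherel's theorem gives $\|W\hat h\|_2\le C\sqrt{\log\omega}$. In polar coordinates, $\int W^{-2}\le C\omega^{d-1}$. By Cauchy--Schwarz, $\|\hat h\|_1\le C\omega^{(d-1)/2}\sqrt{\log\omega}$. \qed

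\subsection{Proof of Proposition~\ref{p:sample}}

Put $\Phi(t)=\E\ell(t-\eta)-\E\ell(\eta)$. This function is smooth, even and convex. Its second derivative equals $2$ for KRR, and for SVR it is at most twice the maximum of the noise density. So $0\le\Phi(t)\le Ct^2$, uniformly in $\varepsilon$. Let $\bar k$ minimize
\[
\bar F(k)=\frac1{m^2}\sum_{i,j}\Phi\big((k-k_\rho)(x_i,x_j)\big)+\lambda\|k\|_{\uH}^2 .
\]
We have $\|k_\lambda\|_\infty^2\le\G^2D(\lambda)/\lambda$ and $1/m\le\lambda$. Treating the diagonal terms separately gives
\begin{equation}\label{Fbar}
\E\bar F(\bar k)\le\E\bar F(k_\lambda)\le CD(\lambda)+\frac Cm\|k_\lambda-k_\rho\|_\infty^2\le C(D(\lambda)+\lambda).
\end{equation}

\emph{The norm bound.} Write $\uk_{ij}=\uk_{(x_i,x_j)}$ and $h_{ij}=\ell'(\bar k(x_i,x_j)-y_{ij})$. This derivative exists almost surely. Since $\nabla\bar F(\bar k)=0$, the gradient of the objective \eqref{est} at $\bar k$ is
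\[
\frac1{m^2}\sum_{i,j}\big(h_{ij}-\E[h_{ij}\mid x_1,\dots,x_m]\big)\uk_{ij}.
\]
Given the points, the $h_{ij}$ are independent with bounded variances. The objective is $2\lambda$-strongly convex. Hence $\E\|k_{z,\lambda}-\bar k\|_{\uH}^2\le C/(m\lambda)^2\le C$. Together with \eqref{Fbar}, this proves the first claim.

\emph{The error of KRR.} Let $\Sigma=m^{-2}\sum\uk_{ij}\otimes\uk_{ij}$, an operator on $\uH$. Then
\[
k_{z,\lambda}-\bar k=(\Sigma+\lambda)^{-1}m^{-2}\sum\eta_{ij}\uk_{ij}.
\]
Given the points, this has mean zero and covariance $\sigma^2m^{-2}\Sigma(\Sigma+\lambda)^{-2}$, whose norm is at most $\sigma^2\lambda$. Thus $\E\|k_{z,\lambda}-\bar k\|_2^2\le\sigma^2\G^2\lambda$.

For $\bar k$ we adapt the leave-one-out method \cite{Zhang} to pairs. Put $e_{ij}=(k_\rho-\bar k)(x_i,x_j)$. Let $I$ be the set of the at most $4m$ pairs that involve index $1$ or $2$. Let $k^-$ minimize $\bar F$ with these terms deleted. By strong convexity,
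\[
Z:=\|\bar k-k^-\|_\infty\le\frac{\G^2}{\lambda m^2}\sum_I|e_{ij}|\le\frac{\G^2}m\sum_I|e_{ij}| .
\]
Exchangeability gives $\E\sum_Ie_{ij}^2\le4m\,\E\bar F(\bar k)$ and $\E e_{12}^2\le2\E\bar F(\bar k)$. In particular, $\E Z^2\le16\G^4\,\E\bar F(\bar k)$. Since $k^-$ is independent of $(x_1,x_2)$,
\[
\E\|k^--k_\rho\|_2^2=\E(k^--k_\rho)^2(x_1,x_2)\le2\E e_{12}^2+2\E Z^2 .
\]
Therefore $\E\|\bar k-k_\rho\|_2^2\le C\,\E\bar F(\bar k)$, and \eqref{Fbar} completes the proof. \qed

\end{document}
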